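# Generic Convergence of Q-Learning for Nonlinear Bellman Equations without Contraction

Claude

*Autonomous unpublished manuscript*

## Abstract

Many reinforcement learning agents pass their targets or their temporal-difference errors through nonlinear functions. Existing convergence proofs for these updates need a contractive or nonexpansive Bellman operator. For the value rescaling of Pohlen et al. (2018), this gives a guarantee only for discount factors below $0.02$. We show that tabular Q-learning needs neither property. For monotone Lipschitz targets with an invariant range, and on every finite Markov decision process, the iterates converge almost surely to a stable solution for all but countably many constant offsets of the rewards. This holds even when the Bellman equation has several solutions and value iteration cycles. For almost every offset, the error is $O(\sqrt{\eta_n\log n})$, where $\eta_n$ is the step size. We also prove a finite-sample bound averaged over offsets, with a sharp exponent. Exceptional offsets do exist, but a random vanishing offset gives convergence to an exact solution on every instance.

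## 1 Introduction

R2D2 (Kapturowski et al., 2019), MuZero (Schrittwieser et al., 2020) and Agent57 (Badia et al., 2020) are among the strongest reinforcement learning (RL) agents, and all three learn values on a compressed scale. They follow Pohlen et al. (2018), who replace the target $r+\gamma v$ by $h(r+\gamma h^{-1}(v))$ for a squashing function $h$. Van Hasselt et al. (2019) place this device in a wider family of nonlinear Bellman equations. Risk-sensitive RL introduces a second nonlinearity, a loss function applied to the temporal-difference (TD) error (Mihatsch and Neuneier, 2002; Shen et al., 2014).

The theory of these methods rests on contraction. For stochastic Markov decision processes (MDPs), Pohlen et al. (2018, Proposition A.1) prove contraction when $\gamma<1/(L_hL_{h^{-1}})$, where $L_h$ and $L_{h^{-1}}$ are Lipschitz constants. Their transform then requires $\gamma<0.02$, whereas they train with $\gamma=0.999$, and they leave this gap for future work. Van Hasselt et al. (2019) also argue by contraction, as do recent almost-sure rate analyses (Liu et al., 2026). Other results cover nonexpansive operators (Abounadi et al., 2002; Bravo and Cominetti, 2024) or monotone nonexpansive operators with a unique fixed point (Tsitsiklis, 1994). None of them can close the gap, since at practical parameters the rescaled operator can be expansive in every norm (Example 4).

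The closest results that avoid contraction are those of Benaïm (2000) and Benaïm and Faure (2012). They prove that stochastic approximation approaches the equilibria of a cooperative mean field, provided the field is smooth and irreducible and the noise is sufficiently nondegenerate. Q-learning need not meet any of the three conditions. The maximum over actions is not differentiable, non-greedy actions influence no other coordinate, and transitions may be deterministic. To our knowledge, it has remained open whether Q-learning converges for nonlinear Bellman equations with an expansive operator, and how fast.

Our setting allows a loss as in Wang and Delage (2026). They apply an increasing loss to the TD error, view learning as root finding, and control the loss through secant slopes in $[\epsilon_1,L_1]$. Comparing the two slope bounds gives their condition $\gamma<\epsilon_1/L_1$ for linear function approximation, which has the same form as the condition of Pohlen et al. In the tabular setting, we use the two bounds separately. The upper bound makes every update order-preserving. The lower bound turns a reward offset into a uniformly positive drift. Our contributions are the following.

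- We prove almost-sure convergence to a stable solution for all but countably many reward offsets (Theorem 1). No differentiability, irreducibility of the mean field, uniqueness of solutions, or lower bound on the noise is assumed. The result covers value rescaling at every discount factor. Its core is a new comparison lemma for cooperative differential inequalities.

- We bound the error after $N$ samples, averaged over offsets, by $\tilde O(N^{-1/3})$ for a suitable step size (Theorem 2). For almost every offset we obtain the asymptotic rate $O(\sqrt{\eta_N\log N})$ (Theorem 3). For this algorithm, both rates are sharp in $N$ up to logarithms.

- We show that the exceptional set cannot be dropped in general (Example 5). Adding a random offset that decays to zero gives convergence to an exact solution on every MDP (Theorem 4).

Section 2 formulates the problem and Section 3 presents the algorithm. Section 4 states the convergence results, Section 5 extends them, and Section 6 concludes. The longer proofs are in the appendices.

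## 2 Preliminaries

*Notations:* For $x,y\in\mathbb R^d$, we write $x\le y$ if $x_i\le y_i$ for all $i$, and $x\ll y$ if $x_i<y_i$ for all $i$. Minima, suprema and upper and lower limits of vectors are taken coordinatewise. The all-ones vector is $\mathbf 1$, and $\|\cdot\|$ is the maximum norm. The length of an interval $J$ is $|J|$. Differential inequalities are understood almost everywhere.

### 2.1 Nonlinear Bellman Equations

Consider finite state and action spaces $\mathcal X$ and $\mathcal A$, and let $d:=|\mathcal X||\mathcal A|$. Each pair $i=(x,a)$ has a joint law for the reward $R\in[r_-,r_+]$ and the next state $X'$, with expectation $\mathbb E_i$. For a table $Q\in\mathbb R^d$, let $V_Q(x):=\max_aQ(x,a)$.

**Definition 1.** Given a target function $F$ and a loss function $\ell$, the *nonlinear Bellman equation at offset $\lambda$* is
$$
g_i(Q,\lambda):=\mathbb E_i\Big[\ell\big(F(R+\lambda,V_Q(X'))-Q(i)\big)\Big]=0,\qquad\forall i. \tag{1}
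$$

The offset adds the same constant to every reward. We allow $F$ to depend also on $(i,X')$, and suppress this in the notation.

**Example 1 (Shortfall risk).** With $F(r,v)=r+\gamma v$, equation (1) is the optimality equation for dynamic utility-based shortfall risk (Shen et al., 2014; Wang and Delage, 2026). Taking $\ell(z)=z$ gives the classical Bellman equation.

**Example 2 (Value rescaling).** Let $\ell(z)=z$ and $F(r,v)=h(r+\gamma h^{-1}(v))$, where $h$ is an odd $C^1$ bijection of $\mathbb R$ with $h'>0$. The usual choice is
$$
h(z)=\operatorname{sign}(z)\big(\sqrt{|z|+1}-1\big)+\varepsilon_hz. \tag{2}
$$

**Example 3 (Nonlinear discounting).** Let $F(r,v)=r+\Gamma(v)$, where $\Gamma$ is nondecreasing and locally Lipschitz, with $\limsup_{|v|\to\infty}|\Gamma(v)|/|v|<1$. Unlike van Hasselt et al. (2019), we allow the slope of $\Gamma$ to exceed one.

### 2.2 Cooperative Vector Fields

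**Definition 2.** A map $f:\mathbb R^d\to\mathbb R^d$ is *cooperative* if $x\le y$ and $x_i=y_i$ imply $f_i(x)\le f_i(y)$.

We use the classical comparison principle (see Smith, 1995) in the following form.

**Proposition 1.** *Let $f$ be cooperative and $L$-Lipschitz. If Lipschitz paths $X,Z$ on $[0,T]$ satisfy $\dot X\le f(X)$, $\dot Z\ge f(Z)$ and $X(0)\le Z(0)$, then $X\le Z$ on $[0,T]$.*

*Proof.* Let $u:=\max_i(X_i-Z_i)^+$. Where $X_i>Z_i$, we have
$$\dot X_i-\dot Z_i\le f_i(\max\{X,Z\})-f_i(Z)\le Lu.$$
Hence $u(t)\le L\int_0^tu$, and Gronwall's inequality gives $u=0$. ∎

## 3 Nonlinear Q-Learning Algorithm

At step $n\ge1$, the learner observes a pair $I_n$, a reward $R_n$ and a next state $X_n'$. Starting from a fixed table $Q_1^\lambda=Q_1$, it computes
$$
Q^\lambda_{n+1}(i)=Q^\lambda_n(i)+\eta_n\mathbb 1\{I_n=i\}\,\ell\Big(F\big(R_n+\lambda\beta_n,V_{Q_n^\lambda}(X_n')\big)-Q_n^\lambda(i)\Big), \tag{3}
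$$
where $\lambda\in[0,1]$, $\beta_n:=n^{-b}$ and $b\ge0$.

Our main case is $b=0$. Then (3) is the ordinary algorithm, run on the MDP whose rewards are $R+\lambda$. The case $b>0$ is needed only in Section 5. In the analysis, the runs for all $\lambda$ share the same data.

The next example shows that (3) cannot inherit convergence from dynamic programming.

**Example 4.** Take the transform (2) with the R2D2 parameters $\varepsilon_h=10^{-3}$ and $\gamma=0.997$. Consider one action and two states that alternate deterministically. In both states the reward is $-1$ with probability $0.98$ and $100$ otherwise. Evaluating $\Phi(v):=\mathbb E[h(R+\gamma v)]-h(v)$ gives
$$
\Phi(-10)\approx0.078,\quad\Phi(0)\approx-0.224,\quad\Phi(200)\approx0.008,\quad\Phi(340)\approx-0.003.
$$
Every zero $v$ of $\Phi$ gives a solution $h(v)\mathbf 1$ of (1) at offset zero, so there are at least three. The Bellman operator moves $h(0)\mathbf 1$ down and $h(200)\mathbf 1$ up along the same line, so it is expansive in every norm.

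Moreover, the increasing map $u\mapsto\mathbb E[F(R,u)]$ preserves both $(-\infty,0]$ and $[h(200),\infty)$. Value iteration from the table $(0,h(200))$ therefore swaps its entries between these two sets forever. The signs above are strict, so this failure persists for an interval of offsets.

## 4 Convergence for the Nonlinear Q-Learning Algorithm

The following assumptions are in force throughout this section.

**Assumption 1.** Given the history up to and including $I_n$, the law of $(R_n,X_n',I_{n+1})$ depends only on $I_n$, and $(R_n,X'_n)$ has the law prescribed by the MDP. The Markov chain $\{I_n\}$ is irreducible, with stationary distribution $\mu$.

**Assumption 2.** There are a compact interval $J$ with $Q_1\in J^d$ and constants $\epsilon_2,L_2>0$ such that, for $r\in[r_-,r_++1]$ and $v\in J$:

1. $F(r,v)\in J$;
2. the secant slopes of $F$ in $v$ lie in $[0,L_2]$;
3. the secant slopes of $F$ in $r$ lie in $[\epsilon_2,L_2]$.

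**Assumption 3.** We have $\ell(0)=0$, and the secant slopes of $\ell$ on $[-|J|,|J|]$ lie in $[\epsilon_1,L_1]$, where $\epsilon_1>0$.

**Assumption 4.** The step size is $\eta_n=\eta_1n^{-\omega}$, with $\omega\in(0,1]$ and $0<\eta_1\le\min\{1,1/L_1\}$.

Assumption 1 covers a single trajectory under a fixed exploring policy, as well as independent sampling of pairs. Assumption 3 is a local version of the slope condition of Wang and Delage (2026). The constant $L_2$ may be arbitrarily large. The targets in Examples 1–3 satisfy Assumption 2 with $J=[-B,B]$ for all large $B$. For value rescaling, it suffices that $B\ge\|Q_1\|$ and $B\ge h(\bar r/(1-\gamma))$, where $\bar r$ bounds $|R+\lambda|$.

Define the time scale $t_n:=\sum_{k<n}\eta_k$ and the mean field $f_i(Q,\lambda):=\mu_ig_i(Q,\lambda)$. We extend $f$ to all $Q\in\mathbb R^d$ by first clipping each coordinate of $Q$ to $J$. Set
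$$
c_0:=\epsilon_1\epsilon_2\min_i\mu_i,\qquad G:=1+\sup\|f\|,\qquad D:=|J|+2.
$$
The letter $C$ denotes constants that depend only on the parameters in Assumptions 2–4 and on the transition matrix of $\{I_n\}$. The four lemmas below hold for every $b\ge0$.

**Lemma 1.** *On every sample path, $Q_n^\lambda\in J^d$ and $Q_n^\lambda$ is nondecreasing in $\lambda$. The field $f$ is bounded, Lipschitz in $(Q,\lambda)$, and cooperative in $Q$. Furthermore,*
$$
f(Q,\lambda')\ge f(Q,\lambda)+c_0(\lambda'-\lambda)\mathbf 1,\qquad0\le\lambda\le\lambda'\le1. \tag{4}
$$

The second lemma replaces the noisy iterates by an approximate solution of the mean-field ODE.

**Lemma 2.** *There is a constant $C$ such that the following holds with $\rho_n:=C\sqrt{\eta_n\log(dn)}$. For every $\lambda$ and $n\ge2$, there is an event $\Omega_n^\lambda$ of probability at least $1-n^{-2}$ on which some Lipschitz path $X$ on $[t_n,\infty)$ satisfies $X(t_n)=Q_n^\lambda$ and*
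$$
\|X(t)-Q_k^\lambda\|\le\rho_n,\qquad\|\dot X(t)-f(X(t),\lambda\beta_k)\|\le\rho_n,\qquad t\in[t_k,t_{k+1}),\ k\ge n.
$$

The third lemma is deterministic and is the main step. Proposition 1 compares two paths at equal times. If the upper path has a small extra drift, then after a bounded time it dominates the *entire future* of the lower path.

**Lemma 3.** *Let $f$ be any Lipschitz cooperative field, let $0<\varepsilon\le G$, and let*
$$
T\ge\frac{dD}{\varepsilon}\Big(3+\log_2\frac G\varepsilon\Big).
$$
*Let $X$ on $[0,\infty)$ and $Y$ on $[0,T]$ be Lipschitz paths with*
$$
X(0)\le Y(0),\qquad\dot X\le f(X),\qquad\dot Y\ge f(Y)+\varepsilon\mathbf 1,\qquad\|\dot Y\|\le G.
$$
*Suppose each coordinate of $Y$ stays in an interval of length $D$. Then $X(s)\le Y(T)$ for all $s\ge T$.*

**Remark 1.** The spare drift lets us run $Y$ slightly slowly while it remains an upper bound for $X$. The current value of $X$ is therefore below a growing window of past values of $Y$. The running minimum of $Y$ over that window is monotone and bounded, so once the window is long it must nearly stop somewhere. That point is a barrier that $X$ never crosses.

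Applying Lemma 3 to two runs of the algorithm separates them.

**Lemma 4.** *Let $0\le\lambda<\lambda'\le1$, $2\le n<N$ and $\varepsilon\in(0,1]$ satisfy*
$$
\rho_n\le1,\qquad c_0(\lambda'\beta_N-\lambda\beta_n)\ge\varepsilon+2\rho_n,\qquad t_N-t_n\ge\frac{dD}\varepsilon\Big(3+\log_2\frac G\varepsilon\Big). \tag{5}
$$
*On $\Omega_n^\lambda\cap\Omega_n^{\lambda'}$, we have*
$$\sup_{k\ge N}Q_k^\lambda\le Q_N^{\lambda'}+2\rho_n\mathbf 1.$$
*If $b=0$, then on the same event $Q_N^\lambda\le\inf_{k\ge N}Q_k^{\lambda'}+2\rho_n\mathbf 1$.*

Call a solution $z$ of (1) *stable* if every neighborhood of $z$ contains points $z^-\ll z\ll z^+$ with $f(z^+,\lambda)\ll0\ll f(z^-,\lambda)$. By Proposition 1, the box $[z^-,z^+]$ is invariant for the ODE $\dot Q=f(Q,\lambda)$, so such a solution is Lyapunov stable. We can now state the main result.

**Theorem 1.** *Let $b=0$. There is a deterministic countable set $\mathcal E\subset[0,1]$ such that, for every $\lambda\notin\mathcal E$, the iterates $Q_n^\lambda$ converge almost surely to a stable solution $Q_\infty^\lambda$ of (1).*

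The limit may be random. Translating the rewards covers any other unit interval of offsets, which gives the following consequence.

**Corollary 1.** *Fix any $\gamma\in(0,1)$, any finite MDP with bounded rewards, any initial table, and any transform $h$ as in Example 2. Under Assumptions 1 and 4, Q-learning with value rescaling and rewards $R+\lambda$ converges almost surely for all but countably many $\lambda\in\mathbb R$.*

Because Lemma 3 is quantitative, it also yields a finite-sample bound. The bound involves no property of the solution set.

**Theorem 2.** *Let $b=0$ and $\omega<1$. For every pair $i$ and every $N\ge4$,*
$$
\int_0^1\mathbb E\Big[\sup_{k\ge N}\big|Q_k^\lambda(i)-Q_\infty^\lambda(i)\big|\Big]d\lambda\le C\Big(\sqrt{\eta_N\log(dN)}+\frac{d\log N}{N\eta_N}\Big).
$$

For $\omega=2/3$, the right side is $\tilde O(N^{-1/3})$. At a typical fixed offset, the second term eventually disappears.

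**Theorem 3.** *Let $b=0$ and $\omega<1$. For Lebesgue-almost every $\lambda$, almost surely,*
$$\|Q_N^\lambda-Q_\infty^\lambda\|=O\big(\sqrt{\eta_N\log N}\big),$$
*where the implied constant may depend on $\lambda$ and on the sample path.*

The idea behind Theorem 1 is as follows. By Lemma 4, runs with different offsets oscillate over non-overlapping ranges, and only countably many such ranges can have positive length. Counting along an ordered family in this way goes back to Hirsch (1985), who varies the initial condition of an irreducible cooperative flow. The time shifts in Lemma 3 are in the spirit of the sliding method of Berestycki and Nirenberg (1991). Theorem 3 uses the almost-everywhere differentiability of the limit in $\lambda$, as in the monotonicity trick of Struwe (1988).

The next example shows that Theorem 1 is false without the exceptional set.

**Example 5.** Let $\omega>1/2$ and $\ell(z)=z$. Take three states and one action, with the $I_n$ independent and uniform. All rewards equal $-1/2$, and $\lambda=1/2$. Write $[v]$ for $v$ clipped to $[-1/2,1/2]$. Let $\psi(v):=\frac v2\cos\log|v|$ with $\psi(0)=0$, so that $|\psi'|<1$.

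States 1 and 2 are absorbing, with target $r+[v]-[v]\,|[v]|$. From state 3 the next state is uniform on $\{1,2,3\}$, with respective targets
$$r+[v]+\psi([v]),\qquad r+[v],\qquad r+3[v].$$
Assumption 2 holds with $J=[-2,2]$. Write $Q_n^\lambda=(u_n,-\tilde u_n,w_n)$ and start from $(1/2,-1/2,0)$.

When state 1 is sampled, $u_{n+1}=u_n-\eta_nu_n^2$, so $1/u_n$ increases by $\eta_n+O(\eta_n^2)$. Since $\sum\eta_n^2<\infty$, the sequence $1/u_n-t_n/3$ converges almost surely. Hence $u_n=3/t_n+O(t_n^{-2})$, and the same holds for $\tilde u_n$. Comparing sums with integrals,
$$
S_n:=\sum_{k<n}\eta_k\big(u_k-\tilde u_k+\psi(u_k)\big)=\tfrac32\sin\log(t_n/3)+\text{a convergent sequence}.
$$
Thus $S_n$ has no limit in $[-\infty,\infty]$. On the other hand,
$$
w_n=\tfrac19S_n+\tfrac13\sum_{k<n}\eta_k([w_k]-w_k)+\text{a convergent martingale}.
$$
If $w_n$ converged, the middle sum would be eventually monotone, and $S_n$ would have a limit in $[-\infty,\infty]$. So, almost surely, $w_n$ does not converge.

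Both terms in Theorem 2 are also needed.

**Example 6.** Let $\omega<1$, and take one state, one action, $\ell(z)=z$ and $Q_1=0$.

First let $R=-1/2$ and $F(r,v)=r+\max\{-1,\min\{v,1\}\}$. For $s:=\lambda-1/2\ne0$, the only solution of (1) is $\operatorname{sign}(s)+s$. If $|s|\le1/(2t_N)$, then $Q_N^\lambda=st_N$ and the error is at least $1/2$. For $t_N\ge1$, the integral in Theorem 2 is therefore at least $1/(2t_N)\ge(1-\omega)/(2N\eta_N)$.

Next let $F(r,v)=r$, with rewards uniform on $\{-1,1\}$. Then $Q_N^\lambda-\lambda$ is a constant plus a weighted sum of independent signs. For large $N$, the last $\lfloor1/\eta_N\rfloor$ weights are of order $\eta_N$. By symmetry and Khintchine's inequality, the expected error is at least of order $\sqrt{\eta_N}$.

## 5 Extensions

### 5.1 Vanishing Offsets

Theorem 1 does not say whether one prescribed reward function is exceptional. A small change to the algorithm removes this uncertainty without changing the equation being solved.

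**Theorem 4.** *Suppose Assumptions 1–4 hold and $0<b<\min\{\omega/2,1-\omega\}$. For all but countably many $\lambda\in[0,1]$, the iterates (3) converge almost surely to a solution of (1) at offset zero. In particular, if $\lambda$ is drawn once from an atomless distribution on $[0,1]$, independently of the data, this convergence holds almost surely on every MDP.*

### 5.2 Clipped Errors and Other Backups

Pohlen et al. (2018) train with the Huber loss. This corresponds to a clipped $\ell$, which violates the lower slope bound. It can be covered by placing the offset outside the loss.

**Proposition 2.** *Keep Assumptions 1–4, but allow $\epsilon_1=\epsilon_2=0$. Let $\bar v:=\max J$, and suppose there is $\zeta>0$ with $\ell(F(r,\bar v)-\bar v)\le-\zeta$ for all $r\in[r_-,r_+]$. Replace the loss term in (3) by*
$$
\ell\big(F(R_n,V_{Q_n^\lambda}(X_n'))-Q_n^\lambda(i)\big)+\zeta\lambda\beta_n,
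$$
*and replace $g_i(Q,\lambda)$ by $g_i(Q,0)+\zeta\lambda$. Then Theorems 1–4 remain valid, with constants that also depend on $\zeta$.*

Value rescaling with a clipped error meets this condition whenever $B>h(\bar r/(1-\gamma))$.

The proofs use only three properties of $V_Q(x)$. It is nondecreasing in $Q$, it is $1$-Lipschitz in $Q$, and it lies in $J$ when $Q\in J^d$. All results therefore hold when the maximum is replaced by the average under a fixed policy or by the value of a matrix game. This covers policy evaluation and minimax Q-learning.

## 6 Conclusions

We have shown that tabular Q-learning converges for monotone nonlinear Bellman equations, outside a countable set of reward offsets and without any contraction property. The result comes with finite-sample and asymptotic rates, and it covers value rescaling at every discount factor.

Three questions remain. The exceptional set is unavoidable for general targets, but we do not know whether convergence can fail for the particular transform (2). Our coupling requires a sampling rule that does not depend on the current table, so it does not cover $\varepsilon$-greedy exploration. Finally, general linear features do not preserve order, so function approximation needs a different argument.

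# Appendices

## A Omitted Proofs in Section 4

### Proof of Lemma 1

We have $\ell(z)=\xi z$ for some $\xi\in[\epsilon_1,L_1]$, and $\eta_n\xi\le1$. The updated entry is therefore a convex combination of the old entry and a target in $J$. Hence $Q_n^\lambda\in J^d$.

Let $\lambda\le\lambda'$ and suppose $Q_n^\lambda\le Q_n^{\lambda'}$. The two targets $y,y'$ at step $n$ satisfy $y\le y'$. For $i=I_n$ and a secant slope $\xi$ of $\ell$,
$$
Q_{n+1}^{\lambda'}(i)-Q_{n+1}^\lambda(i)=(1-\eta_n\xi)\big(Q_n^{\lambda'}(i)-Q_n^\lambda(i)\big)+\eta_n\xi(y'-y)\ge0.
$$
Monotonicity in $\lambda$ follows by induction.

The function $g$ is bounded by $L_1|J|$, is $L_1(1+L_2)$-Lipschitz in $Q$, and is $L_1L_2$-Lipschitz in $\lambda$. Raising $Q$ with $Q(i)$ fixed cannot lower the argument of $\ell$ in (1), which gives cooperativity. Raising the offset by $s$ raises that argument by at least $\epsilon_2s$, which gives (4). Clipping the coordinates of $Q$ preserves all these properties. ∎

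### Proof of Lemma 2

We use the Poisson-equation decomposition of Benveniste et al. (1990). Drop the superscript $\lambda$ and write
$$Q_{k+1}=Q_k+\eta_k\big(f(Q_k,\lambda\beta_k)+e_k\big).$$
Fix $i$ and let $\bar g_k:=g_i(Q_k,\lambda\beta_k)$. Let $P$ be the transition matrix of $\{I_k\}$. By irreducibility, there is a vector $\nu$ with $\nu(j)-(P\nu)(j)=\mathbb 1\{j=i\}-\mu_i$ for all $j$. If $\ell_k$ denotes the loss term in (3), then
$$
e_k(i)=M_{k+1}+\big(\nu(I_k)-\nu(I_{k+1})\big)\bar g_k,
$$
where
$$
M_{k+1}:=\mathbb 1\{I_k=i\}(\ell_k-\bar g_k)+\big(\nu(I_{k+1})-(P\nu)(I_k)\big)\bar g_k
$$
is a bounded martingale difference.

Split the indices from $n$ onward into consecutive blocks $\{p,\dots,q-1\}$, where $q$ is the first index with $t_q-t_p\ge1$. Then $t_q-t_p\le2$ and $\sum_{k=p}^{q-1}\eta_k^2\le2\eta_p$. By the maximal Azuma–Hoeffding inequality, all partial sums of $\eta_kM_{k+1}$ within the block are at most $C\sqrt{\eta_p\log(dp)}$ in absolute value, except with probability $1/(dp^4)$.

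For the remaining part of $e_k(i)$, note that
$$
|\eta_k\bar g_k-\eta_{k-1}\bar g_{k-1}|\le C(\eta_{k-1}-\eta_k)+C\eta_k(\eta_{k-1}+\beta_{k-1}-\beta_k).
$$
These differences sum to at most $C\eta_p$ over $p<k<q$. Summation by parts then bounds the partial sums of $\eta_k(\nu(I_k)-\nu(I_{k+1}))\bar g_k$ within the block by $C\eta_p$.

We have $\sum_{p\ge n}p^{-4}\le n^{-2}$ and $\sup_{p\ge n}\eta_p\log(dp)\le C\eta_n\log(dn)$. A union bound over coordinates and blocks gives an event $\Omega_n^\lambda$ of probability at least $1-n^{-2}$. On it, every partial sum of $\eta_ke_k$ from the start of a block has norm at most $S:=C\sqrt{\eta_n\log(dn)}$.

In each block, let $\bar e:=(t_q-t_p)^{-1}\sum_{k=p}^{q-1}\eta_ke_k$, so that $\|\bar e\|\le S$. Define $X$ by $X(t_n)=Q_n$ and
$$
\dot X(t)=f(Q_k,\lambda\beta_k)+\bar e,\qquad t\in[t_k,t_{k+1}).
$$
Then $X(t_p)=Q_p$ at the start of every block. For $t\in[t_k,t_{k+1})$,
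$$\|X(t)-Q_k\|\le2S+\eta_k(G+S).$$
Since $f$ is Lipschitz, both claimed bounds follow after enlarging $C$. ∎

### Proof of Lemma 3

Put $c:=dD/\varepsilon$ and $\kappa:=\varepsilon/G\le1$. Let $\mathcal P(\tau,W)$ be the statement
$$
X(t+s)\le Y(t)\qquad\text{for all }t\in[\tau,T]\text{ and }s\in[0,W].
$$

*Step 1: an initial lag.* For $\theta\in[0,\kappa]$, the path $Z(u):=Y(u/(1+\theta))$ satisfies
$$
\dot Z=\frac{\dot Y}{1+\theta}\ge\dot Y-\theta G\mathbf 1\ge f(Z).
$$
Proposition 1 gives $X((1+\theta)t)\le Y(t)$ for $t\in[0,T]$. Hence $\mathcal P(c,\kappa c)$ holds.

*Step 2: the running minimum.* Suppose $\mathcal P(\tau,W)$ holds with $W>0$, and fix $t\in[\tau+W,T]$. Define
$$
m(u):=\min_{r\in[u,t]}Y(r),\qquad u\in[t-W,t].
$$
This path is nondecreasing and Lipschitz, and $m(t)=Y(t)$. By $\mathcal P(\tau,W)$, we have $X(t)\le m(t-W)$. We claim that
$$
\dot m\ge f(m)+\varepsilon\mathbf 1. \tag{6}
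$$
Fix $i$ and an interior point $u$ at which $m$ and $Y$ are differentiable and the inequality for $\dot Y$ holds.

If $m_i(u)=Y_i(u)$, then the nonnegative function $Y_i-m_i$ vanishes at $u$, so its derivative there is zero. By cooperativity,
$$\dot m_i(u)=\dot Y_i(u)\ge f_i(Y(u))+\varepsilon\ge f_i(m(u))+\varepsilon.$$

Otherwise $m_i(u)=Y_i(r)$ for some $r\in(u,t]$. For $r'\in[u,r)$,
$$
0\ge Y_i(r)-Y_i(r')\ge\int_{r'}^r\big(f_i(Y(v))+\varepsilon\big)\,dv.
$$
Dividing by $r-r'$ and letting $r'\uparrow r$ gives $f_i(Y(r))+\varepsilon\le0$. Now $m(u)\le Y(r)$, with equality in coordinate $i$. Hence $f_i(m(u))+\varepsilon\le0\le\dot m_i(u)$, which proves (6).

Let $\varphi:=\sum_i\dot m_i$. Then
$$
0\le\dot m_i\le\varphi,\qquad\int_{t-W}^t\varphi\le dD. \tag{7}
$$

*Step 3: the lag grows.* In the setting of Step 2, fix $\delta>0$ and define
$$\chi:=1+\frac{\varepsilon}{\varphi+\delta},\qquad\sigma(u):=\int_{t-W}^u\chi.$$
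The map $\sigma$ is bi-Lipschitz, so $Z:=m\circ\sigma^{-1}$ is a Lipschitz path on $[0,\sigma(t)]$. By (6) and (7),
$$
\dot Z_i=\frac{\dot m_i}\chi=\dot m_i-\frac{\varepsilon\,\dot m_i}{\varphi+\delta+\varepsilon}\ge\dot m_i-\varepsilon\ge f_i(Z).
$$
Since $X(t)\le Z(0)$, Proposition 1 gives $X(t+s)\le Z(s)\le Y(t)$ for $s\in[0,\sigma(t)]$. The Cauchy–Schwarz inequality and (7) yield
$$
\sigma(t)\ge W+\frac{\varepsilon W^2}{dD+\delta W}.
$$
Letting $\delta\downarrow0$, we conclude that $\mathcal P(\tau,W)$ implies $\mathcal P(\tau+W,\,W+W^2/c)$.

*Step 4: iteration.* Set $\tau_0:=c$, $W_0:=\kappa c$, and
$$\tau_{k+1}:=\tau_k+W_k,\qquad W_{k+1}:=W_k(1+W_k/c).$$
Let $K$ be the first index with $W_K\ge c$, so that $W_K\le2c$. Since $z\le\log_2(1+z)$ on $[0,1]$,
$$
\tau_K=c+\sum_{k<K}W_k\le c+c\sum_{k<K}\log_2\frac{W_{k+1}}{W_k}\le c+c\log_2\frac2\kappa\le T-c.
$$
By Steps 1 and 3, $\mathcal P(T-c,c)$ holds.

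*Step 5: a barrier.* Apply Step 2 with $t=T$ and $W=c$. By (7), the average of $\varphi$ over $[T-c,T]$ is at most $\varepsilon$. So there is a point $u$ at which $\varphi(u)\le\varepsilon$ and (6) holds. At that point,
$$f(m(u))\le\dot m(u)-\varepsilon\mathbf 1\le0.$$
Also $X(T)\le m(T-c)\le m(u)$. Proposition 1, applied to the constant path $m(u)$, gives $X(s)\le m(u)\le Y(T)$ for all $s\ge T$. ∎

### Proof of Lemma 4

Let $X$ and $Y$ be the paths of Lemma 2 for $\lambda$ and $\lambda'$. By Lemma 1, $X(t_n)\le Y(t_n)$. Define the cooperative field
$$\tilde f(x):=f(x,\lambda\beta_n)+\rho_n\mathbf 1.$$
Since $\beta_k$ is nonincreasing and $\lambda\ge0$, we have $\dot X\le\tilde f(X)$ on $[t_n,\infty)$. On $[t_n,t_N]$, inequalities (4) and (5) give
$$
\dot Y\ge f(Y,\lambda'\beta_N)-\rho_n\mathbf 1\ge\tilde f(Y)+\varepsilon\mathbf 1.
$$
Because $\rho_n\le1$, we have $\|\dot Y\|\le G$, and each coordinate of $Y$ stays within distance one of $J$. Lemma 3 therefore applies, and for $k\ge N$,
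$$
Q_k^\lambda\le X(t_k)+\rho_n\mathbf 1\le Y(t_N)+\rho_n\mathbf 1\le Q_N^{\lambda'}+2\rho_n\mathbf 1.
$$

If $b=0$, use instead the cooperative field $\hat f(x):=-f(-x,\lambda')+\rho_n\mathbf 1$, with lower path $-Y$ and upper path $-X$. We have $-\dot Y\le\hat f(-Y)$ and $-\dot X\ge\hat f(-X)+\varepsilon\mathbf 1$. Lemma 3 gives $X(t_N)\le Y(t_k)$ for all $k\ge N$, which implies the second claim. ∎

### Proof of Theorem 1

Let $\overline Q^\lambda:=\limsup_nQ_n^\lambda$ and $\underline Q^\lambda:=\liminf_nQ_n^\lambda$.

*Separation.* Fix $\lambda<\lambda'$. Take $\varepsilon:=\min\{1,c_0(\lambda'-\lambda)/2\}$ and $n:=\lceil\sqrt N\rceil$. As $N\to\infty$, we have $\rho_n\to0$ and $t_N-t_n\to\infty$, so (5) holds for large $N$. By the Borel–Cantelli lemma, almost surely $\Omega_n^\lambda\cap\Omega_n^{\lambda'}$ occurs for all large $n$. Lemma 4 then gives
$$
\overline Q^\lambda\le\underline Q^{\lambda'}\quad\text{almost surely}. \tag{8}
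$$

*Convergence.* By Lemma 1, the function $\Psi(\lambda):=\sum_i\mathbb E[\overline Q^\lambda(i)]$ is bounded and nondecreasing. Let $\mathcal E$ consist of its discontinuity points together with $0$ and $1$. This set is countable. For $\lambda\notin\mathcal E$, inequality (8) gives
$$
\Psi(\lambda)=\lim_{s\downarrow0}\Psi(\lambda-s)\le\sum_i\mathbb E[\underline Q^\lambda(i)]\le\Psi(\lambda).
$$
Hence $\overline Q^\lambda=\underline Q^\lambda=:Q_\infty^\lambda$ almost surely.

*The limit is a solution.* Write $z:=Q_\infty^\lambda$. For large $n$, the path $X$ of Lemma 2 stays within $o(1)$ of $z$, and it satisfies
$$X(t_n+1)-X(t_n)=f(z,\lambda)+o(1).$$
Thus $f(z,\lambda)=0$, which is equivalent to (1).

*Stability.* Choose $\lambda_j\downarrow\lambda$ outside $\mathcal E$. Almost surely, the limits $z_j:=Q_\infty^{\lambda_j}$ exist, decrease in $j$, and are at least $z$. Continuity of $\Psi$ at $\lambda$ forces $z_j\to z$ almost surely. By (4),
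$$f(z_j,\lambda)\le-c_0(\lambda_j-\lambda)\mathbf 1\ll0.$$
If $z_j$ and $z$ agreed in a coordinate $i$, cooperativity would give $f_i(z_j,\lambda)\ge f_i(z,\lambda)=0$. Hence $z\ll z_j$. A sequence of offsets increasing to $\lambda$ gives the lower points in the same way. ∎

### Proof of Theorem 2

Let $n:=\lfloor N/2\rfloor$, so that $t_N-t_n\ge N\eta_N/2$. Set
$$
\varepsilon:=C_1\frac{d\log N}{N\eta_N},\qquad\Delta:=\frac{\varepsilon+2\rho_n}{c_0}.
$$
For $C_1\ge1$ we have $\varepsilon\ge1/N$. So a constant $C_1$ depending only on $D$ and $G$ ensures the last inequality in (5). If $\varepsilon>1$, $\rho_n>1$ or $\Delta>1/2$, the theorem follows from the trivial bound $|J|$ on the integrand. Assume otherwise.

Fix $\lambda\in[\Delta,1-\Delta]$ and apply Lemma 4 to the pairs $(\lambda-\Delta,\lambda)$ and $(\lambda,\lambda+\Delta)$. Except with probability $3n^{-2}$,
$$
Q_N^{\lambda-\Delta}-2\rho_n\mathbf 1\le Q_k^\lambda\le Q_N^{\lambda+\Delta}+2\rho_n\mathbf 1,\qquad\forall k\ge N.
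$$
Let $A(\lambda):=\mathbb E[Q_N^\lambda(i)]\in J$. Since $Q_N^{\lambda-\Delta}\le Q_N^{\lambda+\Delta}$ on every sample path, the integrand in Theorem 2 is at most
$$
A(\lambda+\Delta)-A(\lambda-\Delta)+4\rho_n+3|J|n^{-2}.
$$
The integral of the difference telescopes:
$$
\int_\Delta^{1-\Delta}\big(A(\lambda+\Delta)-A(\lambda-\Delta)\big)\,d\lambda=\int_{1-2\Delta}^1A-\int_0^{2\Delta}A\le2\Delta|J|.
$$
The offsets outside $[\Delta,1-\Delta]$ contribute at most $2\Delta|J|$. The total is at most $4\Delta|J|+4\rho_n+3|J|n^{-2}$, which has the stated order. ∎

### Proof of Theorem 3

Fix a countable dense set $\mathcal D\subset[0,1]\setminus\mathcal E$. Almost surely, $Q_\infty^{\lambda'}$ exists and solves (1) at offset $\lambda'$ for every $\lambda'\in\mathcal D$.

On each sample path, the monotone map $\lambda\mapsto\overline Q^\lambda$ is differentiable almost everywhere. By Fubini's theorem, for almost every $\lambda\notin\mathcal E$ there is almost surely a finite vector $w\ge0$ such that, with $z:=Q_\infty^\lambda$,
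$$
Q_\infty^{\lambda+s}=z+sw+o(s)\qquad\text{as }s\to0\text{ with }\lambda+s\in\mathcal D.
$$
Fix such an offset and sample path.

For $s>0$ with $\lambda+s\in\mathcal D$, inequality (4) gives $f(Q_\infty^{\lambda+s},\lambda)\le-c_0s\mathbf 1$. Since $f$ is Lipschitz,
$$f(z+sw,\lambda)\le(-c_0s+o(s))\mathbf 1.$$
Offsets below $\lambda$ give the symmetric bound. By density and continuity, there is $s_0>0$ such that
$$
f(z+sw,\lambda)\le-\tfrac{c_0}2s\mathbf 1,\qquad f(z-sw,\lambda)\ge\tfrac{c_0}2s\mathbf 1,\qquad s\in[0,2s_0]. \tag{9}
$$
If $w_i=0$, cooperativity would give $f_i(z+sw,\lambda)\ge0$, contradicting (9). Hence $0\ll w$.

Almost surely, for all large $n$, the event $\Omega_n^\lambda$ occurs, $2\rho_n/c_0\le s_0$, and $z-s_0w\le Q_n^\lambda\le z+s_0w$. For such $n$, define
$$
\alpha:=\frac{c_0}{2\|w\|},\qquad s(t):=s_0e^{-\alpha(t-t_n)}+\frac{2\rho_n}{c_0},\qquad Z^\pm(t):=z\pm s(t)w.
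$$
By (9),
$$
\dot Z^+\ge-\tfrac{c_0}2s_0e^{-\alpha(t-t_n)}\mathbf 1=\big(\rho_n-\tfrac{c_0}2s(t)\big)\mathbf 1\ge f(Z^+,\lambda)+\rho_n\mathbf 1.
$$
Likewise, $\dot Z^-\le f(Z^-,\lambda)-\rho_n\mathbf 1$. Proposition 1 places the path $X$ of Lemma 2 between $Z^-$ and $Z^+$. Taking $n=\lfloor N/2\rfloor$, we obtain
$$
\|Q_N^\lambda-z\|\le\rho_n+\|w\|\Big(s_0e^{-\alpha N\eta_N/2}+\frac{2\rho_n}{c_0}\Big).
$$
Since $\omega<1$, the exponential term is $o(\rho_n)$, and the claim follows. ∎

## B Omitted Proofs in Section 5

### Proof of Theorem 4

Fix $\lambda<\lambda'$, and choose $\theta\in(0,1)$ with $a:=\lambda'-\lambda\theta^{-b}>0$. For $n:=\lceil\theta N\rceil$, we have
$$\lambda'\beta_N-\lambda\beta_n\ge aN^{-b}.$$
Take $\varepsilon:=\min\{1,c_0a/2\}N^{-b}$.

Since $b<\omega/2$, we have $\rho_n=o(N^{-b})$. Since $b<1-\omega$, the time $t_N-t_n\ge(N-n)\eta_N$ grows faster than $N^b\log N$. Thus (5) holds for all large $N$, and Lemma 4 again yields (8).

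The convergence step in the proof of Theorem 1 uses only (8) and Lemma 1, so it applies unchanged. Because $\lambda\beta_k\to0$, the step that identifies the limit now gives $f(z,0)=0$. Finally, an atomless distribution gives probability zero to the countable exceptional set, and the last claim follows from Fubini's theorem. ∎

### Proof of Proposition 2

Lemma 2 uses only that the update terms are bounded and have conditional mean $g$, which is bounded and Lipschitz. The later proofs depend on the update only through Lemmas 1 and 2. It therefore suffices to verify Lemma 1.

Since $\eta_nL_1\le1$, the modified update is nondecreasing in the table and in $\lambda$. To show that it preserves $J^d$, it is enough to check the two constant tables at the endpoints of $J$. At $\bar v\mathbf 1$, the increment is at most $\eta_n(-\zeta+\zeta)=0$. At $(\min J)\mathbf 1$, both the loss term and the offset are nonnegative.

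Boundedness, Lipschitz continuity and cooperativity follow as before. Inequality (4) holds with $c_0:=\zeta\min_i\mu_i$. ∎
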